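# Sequential and fixed designs for detecting the inactive variables of expensive black-box functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process model detects an inactive variable when its likelihood diverges, or its leave-one-out error vanishes, as the correlation length of that variable goes to infinity. This is known to happen when some runs coincide in all the other variables. We ask how many runs it takes to create the right coincidences when at most $d$ unknown variables among $D$ are active. For sequential designs, the optimal number is of order $d\log D/\log(2d\log D)$ for all $d<D$. It can be smaller than the information bound of group screening by an unbounded factor. For a design fixed in advance, the likelihood needs $\min(D,d^2\log D)$ runs, up to powers of $\log(2d\log D)$. Cross validation needs at least $2^{d+1}$ runs. When $D=d^\gamma$ with $\gamma\ge2$, the three costs are linear, essentially quadratic and exponential in $d$.

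**Key words.** Variable selection, Gaussian process regression, Design of experiments, Group screening

**AMS subject classifications.** 62L05, 62K99, 05D05

## 1. Introduction

Many computer codes have a large number $D$ of inputs, of which at most $d$ affect the output. A common way to find them is to fit a Gaussian process with an Automatic Relevance Determination (ARD) kernel and to discard the variables with a large correlation length.

Ben Salem, Bachoc, Roustant, Gamboa and Tomaso [3] built their *Split-and-Doubt* algorithm on this principle and supported it with two finite-sample results. If two runs differ only in an inactive variable, the likelihood diverges with the length of that variable [3, Proposition 4.3]. If every run has such a partner, the leave-one-out error tends to zero [3, Proposition 4.4]. Karvonen and Oates [9] obtained a related result for product designs.

These statements assume that the design contains suitable coincidences, which we call *ties*. But the ties that are needed depend on the unknown active set. This raises a design question: **how many runs does it take to produce the right ties, whatever the active set is?**

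Classical screening gives upper bounds; see [13] for a survey. Moving one variable at a time costs $D+1$ runs [11]. Sequential bifurcation [4] and hierarchical diagonal sampling [7] test whole groups of variables, and use $O(d\log D)$ tests. The latter method is designed for Gaussian process paths and also handles noise. Any method based on yes/no answers needs at least $\log_2\binom Dd$ of them, as in the exact learning of Boolean functions of few variables [6].

Group tests fixed in advance lead to cover-free families [10], whose size is known to be at least of order $\min(D,d^2)$ [8]. Neither of these lower bounds applies to a kriging model, because it compares all $\binom n2$ pairs among its $n$ runs.

We determine what these additional comparisons are worth. For sequential designs we give an algorithm, *Probe-and-Match*, and prove that its cost is optimal up to a universal constant. It needs only $O(d)$ runs when $D$ is polynomial in $d$. For fixed designs we show that the quadratic barrier survives. Finally, the hypothesis required by cross validation turns out to be exponentially more expensive than the one required by the likelihood.

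Section 2 fixes the setting and Section 3 describes the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 discusses their limits.

## 2. General notations and background

Throughout, $1\le d<D$. We write $\log$ for the binary logarithm and $\ln$ for the natural one, and we set
$$\Lambda=\frac{\log D}{\log(2d\log D)}.$$
Since $2\le 2d\log D\le D^3$, we have $1/3\le\Lambda\le\log D$.

### 2.1. Gaussian processes with inactive variables

On $\Omega=[0,1]^D$ we consider the ARD kernels
$$k_\theta(x,x')=\prod_{i=1}^D k\Big(\frac{x_i-x_i'}{\theta_i}\Big),\qquad \theta\in(0,\infty]^D,$$
where $k$ is a continuous stationary covariance function with $k(0)=1$.

**Assumption 1.** *The matrix $(k(u_a-u_b))_{a,b}$ is positive definite for all distinct reals $u_1,\dots,u_m$. Moreover, $1-k(h)=O(|h|^\alpha)$ as $h\to0$ for some $\alpha>0$, and $k(h)\to0$ as $|h|\to\infty$.*

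This covers all Matérn kernels and the squared exponential kernel.

The *active set* of $\theta$ is $S(\theta)=\{i:\theta_i<\infty\}$, and $\Theta_d=\{\theta:|S(\theta)|\le d\}$. Under $P_\theta$, the function $f$ is a centered Gaussian process with covariance $k_\theta$. It is observed without noise.

A *design* is an $n\times D$ matrix $X$ with distinct rows $x^{(1)},\dots,x^{(n)}\in\Omega$. Its responses are $y_a=f(x^{(a)})$. For candidate lengths $\tau\in(0,\infty)^D$, let $K_\tau=k_\tau(X,X)$. This is a principal submatrix of a Kronecker product of one-dimensional covariance matrices, so it is positive definite. The maximum likelihood (ML) and cross validation (CV) criteria are
$$l(\tau)=\frac{\exp(-\frac12y^\top K_\tau^{-1}y)}{(2\pi)^{n/2}\sqrt{\det K_\tau}},\qquad CV(\tau)=\sum_{a=1}^n(y_a-\widehat y_{\tau,a})^2,$$
where $\widehat y_{\tau,a}$ is the kriging prediction of $y_a$ from the other responses.

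### 2.2. Ties

Two points are *tied on* $A\subset\{1,\dots,D\}$ if their coordinates in $A$ agree. This relation divides the rows of a design into blocks, which form a partition $\pi_A$.

Under $P_\theta$, points with distinct projections on $S(\theta)$ have a nondegenerate Gaussian vector of responses. Hence, on any given finite set of points, almost surely,
$$f(x)=f(x')\iff x\text{ and }x'\text{ are tied on }S(\theta).\tag{2.1}$$

A limit *along $A$* is one in which $\tau_i$ is fixed for $i\in A$, while $\tau_i=t\to\infty$ for $i\notin A$.

## 3. The Probe-and-Match algorithm

### 3.1. Definitions

Fix an integer $q\ge1$. A variable is *at level* $c\in\{0,\dots,q\}$ if it equals $c/q$. For a group $G$ of variables, $x[G,c]$ is the point with level $c$ on $G$ and level $0$ elsewhere.

**Definition 3.1 (Dictionary).** *The dictionary of $G$ is the list of values $f(x[G,c])$, $0\le c\le q$. The group is positive if $f(x[G,1])\ne f(0)$.*

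By (2.1), $G$ is positive exactly when it contains an active variable. If another run has the value $f(x[G,c])$, then all the active variables of $G$ were at level $c$ in that run.

### 3.2. The algorithm

**Algorithm 3.2.** *Probe-and-Match*

- **Parameters:** $q=\lceil4\Lambda\rceil$, and the smallest power of two $r_0\ge d$.
- **Start:** Evaluate $f(0)$ and set $F=\emptyset$.
- **Loop** over $r=r_0,r_0/2,\dots,1$, keeping the variables of $F$ at level $0$.
  1. *Group.* Assign each variable outside $F$ to one of $48r$ groups, uniformly and independently. Evaluate the dictionaries.
  2. *Probe.* Let $M_r=\lceil\log(48D)/\log(rq)\rceil$. Evaluate $f$ at $90rM_r$ independent random points, called probes. In a probe, each variable outside $F$ independently takes each nonzero level with probability $1/(rq)$, and level $0$ otherwise.
  3. *Match.* In each positive group $G$, cross out the variable $j$ if some probe has the value $f(x[G,c])$, $c\ge1$, although $j$ is not at level $c$ in that probe.
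  4. *Update.* Whenever exactly one variable of a positive group is left, add it to $F$.
- **Check:** If the complement of $F$ is positive, start again.
- **Output:** $F$.

### 3.3. Remarks on the steps

*Remark on the match.* One match divides the number of suspects in a group by about $rq$, whereas a bifurcation divides it by two. Equal measurements have been used to decode sparse linear signals in Sudocodes [12]. Here there is no linear structure, and values are only tested for equality.

*A deterministic variant.* Let $q\ge1$ be arbitrary. Divide the variables into $d$ groups of size at most $\lceil D/d\rceil$. Test them and complete the dictionaries of the positive ones.

While some positive group $G$ has more than one element, divide it into parts $G_0,\dots,G_q$ of size at most $\lceil|G|/(q+1)\rceil$. Evaluate the probe that has level $c$ on $G_c$ and level $0$ outside $G$.

- If its value is entry $c$ of the dictionary of $G$, replace $G$ by $G_c$ and keep the dictionary.
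- Otherwise, test all the parts, replace $G$ by the positive ones and complete their dictionaries.

The output is the union of the final singletons.

### 3.4. Example: one variable among a million

Let $d=1$, $D=10^6$ and $q=4$. The deterministic variant spends five runs on a dictionary. It then needs at most nine probes, since $5^9>10^6$. It thus finishes in $14$ runs, where yes/no tests need $20$ answers in the worst case.

## 4. Links between ties and the number of runs

### 4.1. Ties and estimated correlation lengths

We first identify exactly what the two criteria require.

**Proposition 4.1.** *Let $X$ be a design and $A\subset\{1,\dots,D\}$.*

*i) We have $l\to\infty$ along $A$ if and only if two rows are tied on $A$ and $y$ is constant on each block of $\pi_A$.*

*ii) If $y$ is constant on each block of $\pi_A$ and no block is a singleton, then $CV\to0$ along $A$.*

*iii) If $A=S(\theta)$ and $\pi_A$ has a singleton block, the $P_\theta$-probability that $CV\to0$ along $A$ is zero.*

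When a single length diverges, the sufficient conditions are those of [3]. They are proved there under a hypothesis that excludes the squared exponential kernel. Part iii) confirms, for Gaussian process paths, a necessity suggested in [3].

### 4.2. Sequential designs

A *procedure with $n$ runs* chooses each point as a measurable function of the previous responses and of an independent random seed. It then returns a set $\widehat S$. Under $P_\theta$, the conditional law of each response given the past is the usual kriging distribution.

Let $N_{\rm seq}(D,d)$ be the least $n$ for which some procedure satisfies
$$P_\theta\big(\widehat S=S(\theta)\big)\ge2/3\quad\text{for all }\theta\in\Theta_d.$$

**Proposition 4.2.** *There is a universal constant $C$ such that the following hold.*

*i) For all $1\le d<D$,*
$$\tfrac16\,d\Lambda\le N_{\rm seq}(D,d)\le C\,d\Lambda .$$
*Algorithm 3.2 returns $S(\theta)$ almost surely and uses at most $Cd\Lambda$ runs on average.*

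*ii) The deterministic variant returns $S(\theta)$ almost surely, in at most $d\,(\lceil\log_{q+1}(D/d)\rceil+3q)$ runs.*

*iii) If $D\to\infty$ and $\log d=o(\log\log D)$, then $N_{\rm seq}(D,d)\sim d\log D/\log\log D$.*

The lower bound covers procedures that use the numerical values of $f$ in any way. Thus, when the lengths are unknown, ties alone achieve the optimal order.

Once $S$ has been found with $n$ runs, both criteria can be satisfied cheaply. Add the points $x[\{i\},1]$, $i\in S$. Then give every point a twin in which one inactive variable takes a new value. On the resulting design, of size at most $2(n+d)$, Proposition 4.1 gives $l\to\infty$ and $CV\to0$ along $S$. The likelihood diverges along no set that omits an active variable.

### 4.3. Fixed designs

We now require a single design to work for every active set.

**Definition 4.3.** *A design is an ML design of strength $d$ if, for all $\theta\in\Theta_d$ and all $A$ with $|A|\le d$, $P_\theta$-almost surely,*
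$$l\to\infty\text{ along }A\iff A\supset S(\theta).$$
*It is a CV design of strength $d$ if, in addition, $CV\to0$ along $S(\theta)$ almost surely for every $\theta\in\Theta_d$. The least numbers of rows of such designs are $N_{\rm ML}(D,d)$ and $N_{\rm CV}(D,d)$.*

**Proposition 4.4.** *A design is an ML design of strength $d$ if and only if*
$$\text{for all }|A|\le d\text{ and }j\notin A,\text{ two rows tied on }A\text{ differ in column }j.\tag{4.1}$$
*Condition (4.1) also holds whenever some estimator based on the design recovers $S(\theta)$ with probability at least $2/3$ for all $\theta\in\Theta_{d+1}$.*

Condition (4.1) says that no column is a function of $d$ other columns. It is weaker than the cover-free property, in which one of the two rows must be a common reference run. For instance, the seven partitions of four rows into two blocks give an ML design of strength $1$ with $D=7$. A reference run and three cover-free tests allow only $D=3$.

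**Proposition 4.5.** *Every ML design of strength $d$ with $n$ rows satisfies*
$$\frac1n\le\frac1D+\frac{16\ln^2n}{d^2}.\tag{4.2}$$
*There are universal constants $c,C>0$ such that*
$$c\,\min\Big(D,\frac{d^2\log D}{\log^3(2d\log D)}\Big)\le N_{\rm ML}(D,d)\le\min\big(D+1,\;Cd^2\log D\big).\tag{4.3}$$
*If $D\le d^m$ for an integer $m$, then also $N_{\rm ML}(D,d)\le4m^2d^2+1$.*

By (4.2), $N_{\rm ML}(D,d)\sim D$ as soon as $d/(\sqrt D\log D)\to\infty$. In that range, moving one variable at a time is asymptotically the best fixed design.

The proof of (4.2) applies to any array satisfying (4.1). Hence, *in an array with $n\ge2$ rows and at least $2n$ columns, some column is a function of at most $\lceil6\sqrt n\ln n\rceil$ others*. This is a sparse counterpart of Bondy's theorem [5], which gives $n-1$ others. The last bound of Proposition 4.5 shows that the exponent $1/2$ cannot be lowered.

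**Proposition 4.6.** *We have $2^{d+1}\le N_{\rm CV}(D,d)\le2^{d+1}N_{\rm ML}(D,d)$.*

The lower bound uses only the condition on $CV$. Table 1 collects the results when $D$ is polynomial in $d$.

*Table 1: Numbers of runs for $d^2\le D\le d^\gamma$, with $\gamma$ fixed and $d\to\infty$.*

| Design | Lower bound | Upper bound |
|---|---|---|
| Sequential | $c\,d$ | $C_\gamma\, d$ |
| Fixed, likelihood | $c\,d^2/\log^2d$ | $C_\gamma\, d^2$ |
| Fixed, cross validation | $2^{d+1}$ | $C_\gamma\, d^22^d$ |

## 5. Proofs

Lemmas 5.1 and 5.2 are stated and proved at the end of this section.

**Proof of Proposition 4.1.** Write $K_t$ for the covariance matrix along $A$. It converges to the covariance matrix $K_\infty$ built from the coordinates in $A$. The range of $K_\infty$ consists of the vectors that are constant on the blocks of $\pi_A$.

The matrix $K_t$ is the entrywise product of $K_\infty$ and of the one-dimensional covariance matrices of the columns outside $A$. The first inequality of Lemma 5.1 remains true with repeated points, by merging their coefficients. The Schur product theorem therefore gives the first bound below. The second follows from the other inequality of Lemma 5.1, because $K_t$ is a principal submatrix of a Kronecker product. For some $\beta>0$, $b<\infty$ and all large $t$,
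$$K_t\succeq\beta K_\infty,\qquad K_t\succeq\beta t^{-b}I.\tag{5.1}$$

Suppose that $y$ is constant on blocks, say $y=K_\infty z$. Then
$$y^\top K_t^{-1}y=\sup_w\,(2w^\top y-w^\top K_tw)\le\beta^{-1}z^\top K_\infty z.\tag{5.2}$$
If there is a tie on $A$, then $\det K_t\to0$, so $l\to\infty$. If there is no tie, $K_\infty$ is invertible and $l$ has a finite limit.

Suppose instead that rows $a$ and $a'$ are tied on $A$ and $y_a\ne y_{a'}$. By the Cauchy–Schwarz inequality,
$$y^\top K_t^{-1}y\ge\frac{(y_a-y_{a'})^2}{2-2(K_t)_{aa'}}.$$
By Assumption 1, the right side is at least a positive multiple of $t^\alpha$. By (5.1), $\det K_t$ decays at most polynomially. Thus $l\to0$, and i) is proved.

For ii) we argue as in [3]. Let $a'\ne a$ be tied with $a$. Let $z$ be the vector $(K_t)_{-a,-a}^{-1}y_{-a}$, completed by a zero in position $a$. Then $(K_tz)_a=\widehat y_{\tau,a}$ and $(K_tz)_{a'}=y_{a'}=y_a$, so
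$$(\widehat y_{\tau,a}-y_a)^2\le\big(2-2(K_t)_{aa'}\big)\,z^\top K_tz.$$
The first factor tends to zero. The second is bounded, by (5.2) applied to the design without row $a$.

For iii), let $\{a\}$ be a block. Given $y_{-a}$, all the predictions $\widehat y_{\tau,a}$ are determined, so at most one value of $y_a$ can be their limit. The conditional law of $y_a$ is a nondegenerate Gaussian. ∎

**Proof of Proposition 4.2.** Write $S=S(\theta)$. Both algorithms use a finite grid, on which we may assume (2.1).

*Step 1: correctness of Algorithm 3.2.* An active variable is never crossed out, and every positive group contains one. Hence $F\subset S$ at all times, and the final check succeeds exactly when $F=S$.

*Step 2: one iteration.* Suppose that $|S\setminus F|\le r$, and fix $i\in S\setminus F$. Call a probe *useful* if $i$ is its only active variable at a nonzero level. We consider three bad events.

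- Another active variable falls in the group of $i$. This has probability at most $1/48$.
- There are fewer than $M_r$ useful probes. A probe is useful with probability at least $r^{-1}(1-1/r)^{r-1}\ge1/(er)$. The number of useful probes is thus binomial with mean at least $32M_r$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-4M_r}<1/48$.
- There are at least $M_r$ useful probes, and some inactive variable has the same level as $i$ in the first $M_r$ of them. Conditioning on the levels of the active variables bounds the probability by $D(rq)^{-M_r}\le1/48$.

Outside these events, every useful probe matches the dictionary of the group of $i$, and all the other members of that group are crossed out. So $i$ joins $F$ with probability at least $15/16$.

*Step 3: one pass through the loop.* Let $r_t=2^{-t}r_0$, and let $s_t=|S\setminus F|$ after $t$ iterations. Let $E_t$ be the event that $s_u\le r_u$ for all $u\le t$. The event $E_0$ always holds. Step 2 and induction give
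$$\mathbb E[s_t\mathbf 1_{E_{t-1}}]\le16^{-t}r_0.$$
By Markov's inequality, $P(E_{t-1}\setminus E_t)\le8^{-t}$. All the events $E_t$ therefore hold with probability at least $6/7$. After the last iteration $r_t=1/2$, so in that case $F=S$.

*Step 4: cost.* Put $z=2d\log D$. Then $dq\ge2z/\log z\ge\sqrt z$, so $\log D/\log(r_0q)\le2\Lambda$. Since $q\ge2$,
$$\log(r_0q)=t+\log(r_tq)\le(1+t)\log(r_tq).$$
Together with $\log(48D)\le7\log D$, this gives $M_{r_t}\le1+14(1+t)\Lambda$. One pass thus costs at most
$$2+\sum_{t\ge0}2^{-t}r_0\big(48q+90+1260(1+t)\Lambda\big)=O(d\Lambda)$$
runs, where we used $r_0<2d$ and $\Lambda\ge1/3$. A single pass proves the upper bound on $N_{\rm seq}$. The expected number of passes is at most $7/6$.

*Step 5: lower bound.* Take a procedure with $n$ runs and success probability at least $2/3$ on $\Theta_d$. We use the simulations $T(S,\omega,v)$ of Lemma 5.2.

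Fix $(\omega,v)$. In a simulation, $y_a=v_{b_a}$, where $b_a\le a$ is the first index tied with $a$. The output is determined by $(b_1,\dots,b_n)$, so at most $n!$ sets $S$ are returned correctly. Taking expectations,
$$n!\ge\tfrac23\tbinom Dd.\tag{5.3}$$

Now fix also a set $S$ of size $d$. On the $n$ simulated points, $\pi_S=\pi_B$ for some $B\subset S$ with $|B|\le n-1$. Indeed, one can add variables of $S$ one by one, each time increasing the number of blocks. For $i\in S\setminus B$, induction on the runs shows that the simulations for $S$ and $S\setminus\{i\}$ coincide. At most one of them is correct. Averaging over $i\in S$ and over $(\omega,v)$ gives $4/3\le1+(n-1)/d$, hence
$$n\ge d/3.\tag{5.4}$$

If $D\le4d^2$, then $\Lambda\le2$ and (5.4) gives $n\ge d\Lambda/6$. Otherwise $\binom Dd\ge(2\sqrt D)^d$, and (5.3) gives $n\log n\ge\frac12d\log D$. Then either $n\ge2d\log D$, or $\log n\le\log(2d\log D)$. In both cases $n\ge d\Lambda/2$. This proves i).

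*Step 6: the deterministic variant.* A probe matches entry $c$ if and only if $S\cap G\subset G_c$. In that case $G$ and $G_c$ have the same dictionary. If there is no match, at least two parts are positive; call this a branching. The current groups are always disjoint and positive, and they cover $S$. So the output is $S$.

Let $L=\lceil\log_{q+1}(D/d)\rceil$. After $u$ divisions a group has at most $(q+1)^{L-u}$ elements. There are at most $d$ positive groups at each depth, hence at most $dL$ probes. There are at most $d-1$ branchings. The dictionaries are the nodes of a forest with at most $d$ leaves in which every internal node has at least two children, so there are at most $2d-1$ of them. The number of runs is at most
$$1+d+dL+(d-1)(q+1)+(2d-1)(q-1)\le d(L+3q).$$
This proves ii).

For iii), take $q=\lceil\log D/(\log\log D)^2\rceil$ to get the upper bound. Conversely, (5.3) gives $n\log n\ge d\log(D/d)-1$. Under the hypothesis of iii), $\log(D/d)\sim\log D$, and $\log n\le(1+o(1))\log\log D$ whenever $n\le d\log D$. ∎

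**Proof of Proposition 4.4.** Assume (4.1) and let $|A|\le d$. Since $d<D$, there is a tie on $A$. If $A\supset S(\theta)$, then $y$ is constant on the blocks of $\pi_A$. If $j\in S(\theta)\setminus A$, the two rows given by (4.1) have different responses almost surely. Proposition 4.1 i) shows that $X$ is an ML design.

Suppose now that (4.1) fails for $(A,j)$. If there is no tie on $A$, the likelihood does not diverge along $A$ when $S(\theta)=A$. If there is one, it diverges along $A$ when $S(\theta)=\{j\}$. In both cases $X$ is not an ML design.

Moreover, $\pi_A=\pi_{A\cup\{j\}}$. For any estimator, the simulations of Lemma 5.2 for these two sets coincide, so they cannot both be correct with probability at least $2/3$. ∎

**Proof of Proposition 4.5.** We turn (4.1) into a matrix of rank at most $n$ that is close to the identity. Note that $n\ge2$, and set $\varepsilon=2\ln n/d$. A column *separates* two rows if their entries in that column differ.

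*Step 1: a game.* Fix $j$, and let $\mathcal P_j$ be the nonempty set of pairs of rows separated by column $j$. One player chooses a column $i\ne j$ and the other chooses a pair in $\mathcal P_j$. The first player receives $1$ if the column separates the pair, and $0$ otherwise.

Suppose that the value of this game is at least $\varepsilon$. Draw $d$ columns independently from an optimal strategy. A given pair in $\mathcal P_j$ is separated by none of them with probability at most $e^{-\varepsilon d}=n^{-2}$. Since $|\mathcal P_j|<n^2$, some set of at most $d$ columns other than $j$ separates all of $\mathcal P_j$. This contradicts (4.1).

By the minimax theorem, there is thus a law $\nu_j$ on $\mathcal P_j$ under which each column $i\ne j$ separates the random pair with probability at most $\varepsilon$.

*Step 2: the matrix.* Attach independent fair bits to the distinct entries of column $j$. Each pair in $\mathcal P_j$ receives different bits with probability $1/2$. So there is a vector $z_j\in\{0,1\}^n$, which is a function of column $j$, such that $\nu_j\big(z_j(a)\ne z_j(b)\big)\ge1/2$. Define the $D\times D$ matrix
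$$H_{ji}=\frac{\mathbb E_{\nu_j}\big[(z_j(a)-z_j(b))(z_i(a)-z_i(b))\big]}{\mathbb E_{\nu_j}\big[(z_j(a)-z_j(b))^2\big]}.$$
The entry $H_{ji}$ is a linear form, depending on $j$, evaluated at $z_i\in\mathbb R^n$. Hence $\operatorname{rank}H\le n$. Also $H_{jj}=1$, and $|H_{ji}|\le\eta:=2\varepsilon$ for $i\ne j$. Therefore
$$D^2=(\operatorname{tr}H)^2\le\operatorname{rank}(H)\,\|H\|_F^2\le n(D+D^2\eta^2),$$
which is (4.2).

*Step 3: the factor $\log D$.* We use the following theorem of Alon [1]. There is a universal $c_0>0$ such that a real $D\times D$ matrix with unit diagonal, and off-diagonal entries at most $\eta$ in absolute value, where $D^{-1/2}\le\eta<1/4$, has rank at least $c_0\ln D/(\eta^2\ln(1/\eta))$.

To prove the lower bound in (4.3), we may assume $n\le D/2$. Step 2 then gives $\eta^2\ge1/(2n)\ge1/D$, and in particular $\ln(1/\eta)\le\ln n$.

- If $\eta<1/4$, Alon's theorem gives $n\ln^3n\ge c_0d^2\ln D/16$.
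- If $\eta\ge1/4$, then $d\le16\ln n$. By (4.1) the columns induce distinct partitions of the rows, so $D\le n^n$. Hence $n\ln^3n\ge d^2\ln D/256$.

Either $n\ge(2d\log D)^2$, or $\log n\le2\log(2d\log D)$. The lower bound follows in both cases.

*Step 4: upper bounds.* These are the classical cover-free constructions. Include the row $0$. It suffices that, for all $|A|=d$ and $j\notin A$, some row equals $0$ on $A$ and $1$ at $j$. Repeated rows are deleted at the end.

The $D$ unit vectors have this property.

Next, draw rows with independent Bernoulli entries of mean $1/(d+1)$. A row works for a given $(A,j)$ with probability at least $1/(e(d+1))$. There are fewer than $D^{d+1}$ pairs $(A,j)$, so $\lceil e(d+1)^2\ln D\rceil$ rows suffice with positive probability.

Finally, let $D\le d^m$. Following [10], take a prime $p\in(md,2md]$ and label the variables by distinct polynomials of degree less than $m$ over $\mathbb F_p$. The row indexed by $(u,v)\in\mathbb F_p^2$ has entry $1$ at the polynomial $g$ if $g(u)=v$, and $0$ otherwise. Given $d$ other polynomials, there are at most $d(m-1)<p$ points where $g$ agrees with one of them. Any other point $u$ gives a suitable row $(u,g(u))$. ∎

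**Proof of Proposition 4.6.** Let $n<2^{d+1}$ and start from the set of all rows. While at least two rows remain, choose a column that is not constant on them, and keep the rows carrying a least frequent entry. Each step at least halves the set. After at most $d$ steps, a single row remains. It is a singleton block of $\pi_S$, where $S$ is the set of chosen columns. By Proposition 4.1 iii), the design is not a CV design.

Conversely, take an ML design and a number $u\in[0,1]$ that does not occur in it. For each row $x$ and each $B\subset\{1,\dots,d+1\}$, let $x^B$ be obtained from $x$ by setting the coordinates in $B$ to $u$. The set of all the points $x^B$ contains the original design, so it satisfies (4.1).

If $|S|\le d$, choose $i\le d+1$ outside $S$. The points $x^B$ and $x^{B\triangle\{i\}}$ are distinct and tied on $S$. Hence $\pi_S$ has no singleton block, and Proposition 4.1 ii) applies. ∎

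The first lemma is a flat-limit estimate of a familiar type; see [2] for much finer results on this regime.

**Lemma 5.1.** *Let $u_1,\dots,u_m\in[0,1]$ be distinct and $R_t=(k((u_a-u_b)/t))_{a,b}$. There is $\beta>0$ such that, for large $t$,*
$$R_t\succeq\beta\,\mathbf 1\mathbf 1^\top\qquad\text{and}\qquad R_t\succeq\beta\,t^{-2(m-1)}I.$$

*Proof.* Let $\mu$ be the spectral measure of $k$. For $w\in\mathbb R^m$, put $\rho_s=\sum_aw_a(u_a/t)^s$ and $\rho=(\rho_0,\dots,\rho_{m-1})$. Then
$$w^\top R_tw=\int\Big|\sum_{s\ge0}\rho_s\frac{(\mathrm i\xi)^s}{s!}\Big|^2\mu(d\xi).$$
The Vandermonde matrix of the $u_a$ is invertible, so $\|w\|_1\le C_1t^{m-1}\|\rho\|$ for $t\ge1$. It follows that $|\rho_s|\le C_1\|\rho\|/t$ for all $s\ge m$.

By Assumption 1, $\mu$ has infinite support. Choose a bounded open interval $J$ containing $m$ points of this support. In $L^2(J,\mu)$, the sum over $s<m$ has norm at least $c_1\|\rho\|$ for some $c_1>0$. The remaining sum has norm $O(\|\rho\|/t)$. So $w^\top R_tw\ge c_1^2\|\rho\|^2/4$ for large $t$.

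Both claims follow, since $\|\rho\|\ge|\mathbf 1^\top w|$ and $\|\rho\|\ge C_1^{-1}t^{1-m}\|w\|$. ∎

**Lemma 5.2.** *Consider a procedure with $n$ runs and seed $\omega$. For a set $S$ and $v\in\mathbb R^n$, simulate it as follows. If its $a$-th point is tied on $S$ with an earlier point, repeat the earlier response. Otherwise, respond $v_a$. Let $T(S,\omega,v)$ be the output.*

*Suppose that the procedure returns $S$ with probability at least $2/3$ under every $P_\theta$ with $S(\theta)=S$. Then $P(T(S,\omega,V)=S)\ge2/3$, where $V\sim\mathcal N(0,I_n)$ is independent of $\omega$.*

*Proof.* Take $\theta_i=\delta$ for $i\in S$ and $\theta_i=\infty$ otherwise. In the real experiment, let $V_a=y_a$ if the $a$-th point is tied on $S$ with no earlier point. Otherwise, let $V_a$ be an independent standard Gaussian variable. The real output is then $T(S,\omega,V)$.

Given $\omega$, the density of this vector $V$ at $v$ is a product of $n$ Gaussian densities. At a tie, the mean and variance are $(0,1)$. At any other step, they are the kriging mean and variance computed from the distinct earlier projections on $S$.

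For fixed $(\omega,v)$, the simulated points do not depend on $\delta$. As $\delta\to0$, the covariance matrix of their distinct projections tends to the identity, by Assumption 1. The density therefore converges pointwise to the standard Gaussian one. By Scheffé's lemma, the joint law of $(\omega,V)$ converges in total variation, and the bound $2/3$ passes to the limit. ∎

## 6. Conclusion

The ties that make a kriging model discard its inactive variables have a measurable cost in runs. A sequential design reaches the optimal order $d\log D/\log(2d\log D)$ by comparing each new response with many earlier ones. These comparisons do not remove the quadratic barrier for fixed designs, and the cross validation criterion requires a fixed design of exponential size.

The results concern noiseless responses and exactly inactive variables. The constants in Algorithm 3.2 were chosen for a short proof and are too large for direct use. The sequential lower bound relies on arbitrarily short correlation lengths, so it does not apply when the lengths are known to be bounded below.

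Three questions are left open. The bounds on $N_{\rm ML}$ differ by logarithmic factors. We do not know whether a deterministic sequential procedure can reach the order $d\Lambda$ when $d$ is large. Finally, a random design that only has to succeed with high probability for each active set escapes Proposition 4.5. Its cost lies between the orders $d\Lambda$ and $d\log D$, and we have not determined it.
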